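\documentclass[letterpaper,10pt]{article}

\usepackage[margin=1.4in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\dTV}{d_{\mathrm{TV}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{An exact representation and limit distributions for the upper order statistics of general Marshall-Olkin distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider component lifetimes with an arbitrary Marshall-Olkin distribution, or more generally an arbitrary min-stable multivariate exponential distribution, with time measured so that the marginal failure rates are at most one.
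Our main result states that, for each $r$, the $r$-th largest lifetime has exactly the law of the $r$-th largest of a random number of independent standard exponential variables.
From it we obtain an extremal types theorem for fixed $r$, under the sole assumption that this lifetime tends to infinity.
In particular, the possible limits of the centered last failure time are then precisely the randomly shifted Gumbel laws.
We next consider distributions in dimension $n$ with unit marginal rates and a transitive group of symmetries.
Their last failure time is concentrated if, for every $\varepsilon>0$, the shocks hitting more than $\varepsilon n$ components have total rate $o(1/\log n)$, and no weaker condition on shock sizes suffices.
For this class, this gives a sharp form of the concentration half of a conjecture of Barrera and Lagos.
If moreover the average pairwise tail dependence is at most $n^{-\delta}$, then the last failure time is tight around its median and all its subsequential limits are randomly shifted Gumbel laws.
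\end{abstract}

\section{Introduction}

This paper is about the last failures in a system whose component lifetimes follow a general \emph{Marshall-Olkin} (MO) distribution~\cite{MO}.
In this model every subset of the $n$ components has its own exponential clock, and when the clock rings a shock destroys whatever is still working in that subset.
The $2^n-1$ rates are arbitrary.
The MO distributions belong to the larger family of \emph{min-stable} multivariate exponential distributions, whose survival copulas are the extreme-value copulas.

The two ends of such a sample are very different.
The first failure time is exponential.
With unit marginal rates it behaves like the first failure among $\theta$ independent components, where $\theta$ is the extremal coefficient.
The distribution function of the last failure time, in contrast, is an alternating sum of $2^n$ exponentials, from which it is hard to read off anything.

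Barrera and Lagos~\cite{BL} found the asymptotic law of the last failures for the \emph{L\'evy-frailty} (LFMO) subfamily of~\cite{MS}, where the lifetimes are iid given a subordinator.
If the subordinator is in the normal domain of attraction of an $\alpha$-stable law with $\alpha>1$, the last failure time concentrates at a multiple of $\log n$ and has stable or normal fluctuations.
If $\alpha<1$ it does not concentrate.
They asked what structure takes over the role of $\alpha$ for a general MO distribution, and whether similar results hold for other min-stable distributions.
They also conjectured that their two regimes correspond to infrequent and to frequent massive shocks.
The obstacle is that a general MO vector is not exchangeable, and it comes with no latent process given which the lifetimes are iid.

\paragraph{Main contributions}
We make three contributions. Throughout, the unit of time is such that the marginal rates are at most one.

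First, we show that for each single order statistic a latent variable always exists.
For every min-stable vector $T$ in $\R^n$ there is a random positive integer $K$ such that
\begin{equation}\label{eq:intro}
\PP\Big(\max_i T_i\le t\Big)=\EE\big[(1-e^{-t})^K\big]\qquad\text{for all }t\ge0 .
\end{equation}
Likewise, the $r$-th largest lifetime is distributed as the $r$-th largest in an iid exponential sample of random size (Theorem~\ref{thm:rep}).
This is an identity in every dimension, with no symmetry or mixing assumption.
It gives frailty representations for the lifetimes of coherent systems, a sharp lower bound on the variance of the last failure time, and a test for Gumbel convergence that uses only two values of the distribution function.

Second, we determine all nondegenerate limit laws of the $r$-th largest lifetime under affine normalization, for fixed $r$ and provided that this lifetime tends to infinity (Theorem~\ref{thm:types}).
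There are none on scales tending to zero.
On the scale of one time unit they are exactly the iid limit laws with an independent random shift.
On diverging scales they are the laws with increasing failure rate average if the centering is at most of the order of the scale, and they are arbitrary otherwise.

Third, we settle the role of massive shocks in concentration for distributions with unit marginal rates and a transitive group of symmetries (Theorem~\ref{thm:shocks}).
We find the exact condition on shock sizes that forces concentration in this class.
An example shows that frequent massive shocks need not destroy it.
If shocks hit at most $n^{1-\delta}$ components, then however they overlap, the last failure time has fluctuations of order one and all its limit points are randomly shifted Gumbel laws.

\paragraph{Literature review}
Mixtures of extreme-value laws are classical when a mixture is built into the model, as for exchangeable sequences~\cite{Berman} and samples of random size~\cite{BN}.
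Herrmann, Hofert and Ne\v{s}lehov\'a~\cite{HHN} describe limits of dependent maxima as distortions of extreme-value laws, assuming that the rescaled copula diagonals converge.
Their results on extreme-value copulas concern the end of the sample that corresponds to our first failure.
Identity~\eqref{eq:intro} identifies the possible distortions at the other end, and we are not aware of an earlier version of it.
It resembles Samaniego's signature representation~\cite{Sam}, which assumes iid components and randomizes the rank rather than the sample size.

Randomly shifted Gumbel limits have been established by model-specific arguments for branching Brownian motion~\cite{LS}, for the planar Gaussian free field~\cite{BDZ}, and recently for planar cover times~\cite{DRZ,LoSa}.
Those works prove convergence and identify the shift.
We obtain the form of the limit for an entire family of models, without identifying the shift in each.

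The last failure time of an MO vector is the time needed to cover a set by independent random subsets.
Aldous~\cite{Aldous} characterized its concentration in terms of the expected time to cover the last uncovered set.
Falgas-Ravry, Larsson and Markstr\"om~\cite{FLM} point out that this quantity is hard to estimate, and give sufficient conditions by the second moment method.
For equal marginal rates these cover subsets of size $n^{o(1)}$, and larger subsets under exchangeability or correlation assumptions.
For transitive distributions Theorem~\ref{thm:shocks} allows all sizes $o(n)$.

Two parts of our work rest directly on earlier ideas.
The diverging scales in Theorem~\ref{thm:types} adapt the theorem of Birnbaum, Esary and Marshall~\cite{BEM} on coherent systems, and parallel the theorem of Ahlberg and Steif~\cite{AS} that threshold windows of monotone Boolean functions can have any shape.
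The analytic tool behind Theorem~\ref{thm:shocks} is the global hypercontractivity method of Keevash, Lifshitz, Long and Minzer~\cite{KLLM}, which sharpens work of Friedgut and Bourgain~\cite{Friedgut}.

\paragraph{Notation}
We put $[n]=\{1,\dots,n\}$ and $\N=\{0,1,\dots\}$.
The symbols $\eqd$ and $\Rightarrow$ denote equality and convergence in distribution, and $\dTV$ is the total variation distance between laws.
The order statistics of $T\in\R^n$ are $T_{1:n}\le\dots\le T_{n:n}$, and $T^{[r]}:=T_{n-r+1:n}$ is the $r$-th largest component.
For nonnegative quantities, $\min\emptyset=\infty$ and $\max\emptyset=0$.

\paragraph{Organization of this paper}
Section~\ref{sec:prelim} recalls the models, and Section~\ref{sec:main} states the results.
Section~\ref{sec:examples} works out examples that show their scope.
Section~\ref{sec:proof} contains the proofs, except for one lemma that is proved in the appendix.

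\section{Preliminaries}\label{sec:prelim}

\subsection{Marshall-Olkin and min-stable distributions}

\begin{definition}[Marshall-Olkin distribution]
For nonempty $V\subseteq[n]$ let $Z_V$ be independent exponential variables with rates $\lambda_V\ge0$, where $Z_V=\infty$ if $\lambda_V=0$.
Assume that each $i$ lies in some $V$ with $\lambda_V>0$.
The MO distribution with shock rates $(\lambda_V)$ is the law of $T_i=\min\{Z_V: i\in V\}$, $i\in[n]$.
\end{definition}

For $W\subseteq[n]$ we write
\[
\Lambda(W):=\sum_{V:\,V\cap W\ne\emptyset}\lambda_V ,
\]
so that $\PP(T_i>t\text{ for all }i\in W)=e^{-t\Lambda(W)}$.
The numbers $\Lambda(\{i\})$ are the \emph{marginal rates}.
If they are at most one, then
\begin{equation}\label{eq:subadd}
\Lambda(W)\le|W|\qquad\text{for all }W\subseteq[n].
\end{equation}

\begin{definition}[Min-stable distribution]
A random vector $T\in(0,\infty)^n$ is min-stable if $\min_i T_i/w_i$ is exponentially distributed for every nonzero $w\in[0,\infty)^n$, where $T_i/0=\infty$.
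\end{definition}

A \emph{coherent system} on $[n]$ with minimal path sets $P$ and minimal cut sets $C$ has lifetime $\max_P\min_{i\in P}T_i=\min_C\max_{i\in C}T_i$.
Order statistics are examples.
The following known fact, see~\cite{ST}, reduces all our questions to the MO case.

\begin{proposition}\label{prop:reduce}
For every min-stable $T$ there is a unique MO distribution with the same laws of $\min_{i\in W}T_i$, $W\subseteq[n]$.
The lifetime of any coherent system has the same law under both distributions.
\end{proposition}

\begin{proof}
By the spectral representation~\cite[Section~5.4]{Resnick} there is a finite measure $\sigma$ on the unit simplex with $\PP(T_i>t_i\text{ for all }i)=\exp(-\int\max_i t_is_i\,\sigma(ds))$.
Put
\[
\lambda_V:=\int\mathrm{Leb}\big\{y>0:\{i:s_i>y\}=V\big\}\,\sigma(ds).
\]
Then $\Lambda(W)=\int\max_{i\in W}s_i\,\sigma(ds)$, as required.
By inclusion-exclusion, $\Lambda$ determines the rates $\lambda_V$.
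It also determines, for each $t$, the law of the set $\{i:T_i>t\}$, and hence the probability that the system works at time $t$.
\end{proof}

We call these $\lambda_V$ the shock rates of $T$.
We say that $T$ is \emph{transitive} if they are invariant under a group of permutations that acts transitively on $[n]$.
Exchangeable vectors and stationary fields on finite tori are transitive.

\subsection{Order statistics of independent exponentials}

Let $M_r(k)$ be the $r$-th largest of $k\ge r$ iid standard exponential variables.
When we write $M_r(K)$, the random integer $K$ is independent of the sample.
The density of $M_r(k)$ is
\begin{equation}\label{eq:iid}
r\binom kr e^{-rt}(1-e^{-t})^{k-r},\qquad t>0 .
\end{equation}
It is at most $r$, being $r$ times a binomial probability.
Let $G_r$ be minus the logarithm of a Gamma$(r,1)$ variable.
Its density is $\exp(-ry-e^{-y})/(r-1)!$, and $G_1$ is standard Gumbel.
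The density of $M_r(k)-\log k$ converges pointwise to that of $G_r$, so Scheff\'e's lemma gives
\begin{equation}\label{eq:iidlimit}
\dTV\big(M_r(k),\,\log k+G_r\big)\to0\qquad\text{as }k\to\infty .
\end{equation}
In an expression $X+G_r$ the two terms are always independent.

Finally, a random variable $Y\ge0$ has \emph{increasing failure rate average} (IFRA) if $\PP(Y>y)^{1/y}$ is nonincreasing in $y>0$.
This class is closed under scaling and under weak limits.
A nonconstant IFRA variable has no atom at zero, since $\PP(Y>y)\ge\PP(Y>y_0)^{y/y_0}$ for $0<y\le y_0$.

\section{Main results}\label{sec:main}

Our main result is the following identity.

\begin{theorem}\label{thm:rep}
Let $T$ be a min-stable vector in $\R^n$, for instance an MO vector, with marginal rates at most one.
For each $r\in[n]$ there is a random variable $K$ with values in $\{r,r+1,\dots\}$ such that
\[
T^{[r]}\eqd M_r(K).
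\]
\end{theorem}

The key idea is to condition on the shock that arrives at time $T^{[r]}$ and on only $r$ of the components that were working just before it.
That shock may kill a very large number of components, but the $r$ chosen ones have total rate at most $r$.
What remains is the last failure time of a smaller MO vector, which allows an induction on $n$.

The identity leads to a classification of the limit laws.

\begin{theorem}\label{thm:types}
Fix $r\ge1$.
For each $n$ let $\tau_n$ be the $r$-th largest component of a min-stable vector, of any dimension at least $r$, with marginal rates at most one.
Let $K_n$ be given by Theorem~\ref{thm:rep}, and assume that $\tau_n\to\infty$ in probability.
Then
\begin{equation}\label{eq:tv}
\dTV(\tau_n,\,\log K_n+G_r)\to0 .
\end{equation}
If $(\tau_n-b_n)/a_n\Rightarrow Y$ with $a_n>0$ and $Y$ nonconstant, then every subsequence has a further subsequence along which one of the following holds.
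\begin{enumerate}
\item[\rm(I)] $a_n\to a\in(0,\infty)$, $b_n\to\infty$, and $aY\eqd X+G_r$ for some real random variable $X$.
\item[\rm(II)] $a_n\to\infty$, $b_n/a_n\to c\in\R$, and $Y+c$ is IFRA.
\item[\rm(III)] $a_n\to\infty$ and $b_n/a_n\to\infty$.
\end{enumerate}
In case {\rm(I)}, $\tau_n-b_n$ converges in total variation.

Conversely, let sequences $(a_n)$, $(b_n)$ and a nonconstant $Y$ satisfy {\rm(I)}, {\rm(II)} or {\rm(III)}.
Then there are MO vectors, with all marginal rates equal to one, for which $\tau_n\to\infty$ in probability and $(\tau_n-b_n)/a_n\Rightarrow Y$.
\end{theorem}

We now turn to the size of the shocks.
For a min-stable vector in $\R^n$ with unit marginal rates, put
\[
\rho_n(s):=\sum_{V:\,|V|>sn}\lambda_V,
\qquad
\chi_n:=\frac1{n^2}\sum_{i,j\in[n]}\big(2-\Lambda(\{i,j\})\big)=\sum_V\lambda_V\frac{|V|^2}{n^2}.
\]
Thus $\rho_n(s)$ is the rate of the shocks that hit more than a fraction $s$ of the components, and $\chi_n$ is the average of the pairwise tail dependence coefficients.
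We use two hypotheses.
\begin{description}
\item[Hypothesis (R)] For every $s>0$, $\rho_n(s)\log n\to0$.
\item[Hypothesis (P$_\delta$)] For all large $n$, $\chi_n\le n^{-\delta}$, where $\delta>0$ is fixed.
\end{description}
Since $\rho_n(s)\le\chi_n/s^2$, Hypothesis (P$_\delta$) implies Hypothesis (R).
Hypothesis (P$_\delta$) holds in particular if no shock hits more than $n^{1-\delta}$ components.

\begin{theorem}\label{thm:shocks}
Fix $r\ge1$.
For $n$ in an infinite set of integers, let $\tau_n$ be the $r$-th largest component of a transitive min-stable vector in $\R^n$ with unit marginal rates, and let $b_n$ be its median.
\begin{enumerate}
\item Under Hypothesis {\rm(R)}, $\tau_n/b_n\to1$ in probability.
If Hypothesis {\rm(R)} fails, there are transitive MO vectors with the same functions $\rho_n$ whose $r$-th largest components $\tau_n'$ do not satisfy $\tau'_n/b'_n\to1$ in probability for any deterministic sequence $(b'_n)$.
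\item Under Hypothesis {\rm(P$_\delta$)}, $b_n\to\infty$ and
\begin{equation}\label{eq:tight}
\limsup_{n}\PP(|\tau_n-b_n|>y)\le4e^{-\delta y/39}\qquad\text{for all }y>0 .
\end{equation}
Every subsequence has a further subsequence along which $\tau_n-b_n$ converges in total variation to $X+G_r$, for some real random variable $X$.
\end{enumerate}
\end{theorem}

We record two consequences for reliability.
The first says that every coherent system with min-stable components follows a frailty model.

\begin{corollary}\label{cor:systems}
Let $\tau$ be the lifetime of a coherent system whose component lifetimes are min-stable, with arbitrary marginal rates.
\begin{enumerate}
\item If $\Lambda(P)\le\lambda$ for every minimal path set $P$, then $\PP(\tau\le t)=\EE[(1-e^{-\lambda t})^K]$ for a random positive integer $K$ and all $t\ge0$.
\item If every minimal cut set has at most $w$ elements, then $\PP(\tau>t)=\EE[\exp(-\Theta t^w)]$ for a random variable $\Theta>0$ and all $t\ge0$.
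\end{enumerate}
\end{corollary}

The second says that independence is extremal, and that the Gumbel law is rigid.

\begin{corollary}\label{cor:gumbel}
Consider min-stable vectors with marginal rates at most one.
\begin{enumerate}
\item If $\EE T_{n:n}\ge\sum_{j=1}^m1/j$, then $\Var(T_{n:n})\ge\sum_{j=1}^m1/j^2$.
Both are equalities for $m$ independent components with unit rates.
\item Let $\tau_n$ be last failure times and let $b_n\to\infty$.
If $\PP(\tau_n\le b_n+y)\to\exp(-e^{-y})$ for two distinct values of $y$, then $\tau_n-b_n$ converges to $G_1$ in total variation.
\end{enumerate}
\end{corollary}

\paragraph{Remarks on the theorems}
\begin{enumerate}
\item For $r=1$, expanding $\PP(T_{n:n}\le t)=\sum_W(-1)^{|W|}e^{-t\Lambda(W)}$ in powers of $1-e^{-t}$ gives
\begin{equation}\label{eq:lawK}
\PP(K=k)=\sum_{W\subseteq[n]}(-1)^{|W|+k}\binom{\Lambda(W)}k .
\end{equation}
The content of Theorem~\ref{thm:rep} is that all these alternating sums are nonnegative.
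In general $K$ is not bounded by $n$.

\item If $(U_1,\dots,U_n)$ is distributed according to an extreme-value copula, then $(-\log U_i)$ is min-stable with unit rates.
Hence $\PP(\min_iU_i>u)=\EE[(1-u)^K]$.
In particular, the joint survival function of every extreme-value copula is completely monotone along the diagonal.

\item The limits in~\cite{BL} belong to case (III) when $\alpha>1$ and to case (II) when $\alpha<1$.
By~\eqref{eq:tv} they are limit laws of $\log K_n$.
In the general model it is therefore the law of $K_n$ that takes over the role of the subordinator.
The converse in Theorem~\ref{thm:types} shows that the limits no longer form a parametric family.
\end{enumerate}

\paragraph{Extensions.}
Theorem~\ref{thm:rep} concerns one order statistic at a time, and $K$ depends on $r$.
We do not classify the joint limits of several order statistics.
Nor do we determine which shifts $X$ can occur under Hypothesis (P$_\delta$).
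Subsequences cannot be avoided there, since sequences with different limits can be interleaved.

\section{Examples}\label{sec:examples}

In all the examples $r=1$ and the marginal rates equal one.

\paragraph{Two components.}
Let $\theta=\Lambda(\{1,2\})\in[1,2]$.
By~\eqref{eq:lawK}, $\PP(K=1)=2-\theta$ and $\PP(K=k)=|\binom\theta k|$ for $k\ge2$.
So $K=1$ for identical components, $K=2$ for independent ones, and $K$ is unbounded in between.

\paragraph{Blocks.}
Fix an integer $k\ge2$, put $\delta=1/k$, and fix $\alpha\in(\delta,1)$.
Split $n=m^k$ components into $m$ equal blocks.
Give each block a shock of rate $\alpha$ and each component a private shock of rate $1-\alpha$.
Then $\chi_n\le1/m=n^{-\delta}$.
At time $(\log m)/\alpha+y$, the number of blocks that have escaped their block shock is asymptotically Poisson with mean $e^{-\alpha y}$.
With high probability each of them still has a working component, because the mean number of these is of order $m^{k-1/\alpha}\to\infty$.
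Hence
\[
\PP\big(T_{n:n}\le(\log m)/\alpha+y\big)\to\exp(-e^{-\alpha y}).
\]
This is the law of $X+G_1$ with $e^X$ positive $\alpha$-stable.
Since $\alpha$ can be close to $\delta$, the exponent in~\eqref{eq:tight} is optimal up to the numerical factor.

\paragraph{Rows and columns.}
Place $n=m^2$ components in a square, and give each row and each column a shock of rate $1/2$.
Then $\chi_n=n^{-1/2}$.
The last failure occurs when all rows or all columns have been hit, so
\[
\PP(T_{n:n}\le2\log m+y)\to2\exp(-e^{-y/2})-\exp(-2e^{-y/2}).
\]
This is not a generalized extreme-value law.
It is the law of $X+G_1$, where $e^X$ has density $(\pi z^3)^{-1/2}(e^{-1/(4z)}-e^{-1/z})$ on $(0,\infty)$.

\paragraph{Frequent massive shocks need not prevent concentration.}
Let $T'$ be an LFMO vector in $\R^N$ with marginal rates $1/2$, driven by a stable subordinator of index $\alpha<1$.
Let $\xi_1,\dots,\xi_m$ be independent exponentials with rate $1/2$, independent of $T'$.
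Put $T_{(a,i)}=\min(\xi_a,T_i')$ for $(a,i)\in[m]\times[N]$.
This transitive MO vector contains every shock of $T'$, with the same rate and hitting the same fraction of the components.
Its last failure time is $\min(\max_a\xi_a,\,T'_{N:N})$.
Since $T'_{N:N}\to\infty$ in probability, we can let $m\to\infty$ so slowly that this equals $\max_a\xi_a$ with probability tending to one.
It is then concentrated.

\paragraph{Transitivity cannot be dropped.}
Take $m+1$ blocks of $m^2$ components.
The first $m$ blocks have only a block shock, of rate one.
The last has a block shock of rate $1/\log m$ and private shocks of rate $1-1/\log m$.
Hypothesis (P$_{1/3}$) holds, but $T_{n:n}/\log m\Rightarrow\max(1,\min(\xi,2))$ with $\xi$ standard exponential.

\section{Proof of the main results}\label{sec:proof}

By Proposition~\ref{prop:reduce} we may assume throughout that all vectors are MO.

\subsection{Elements of the proof}

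We use three lemmas.
The first is the density formula behind Theorem~\ref{thm:rep}.
For sets $V,W\subseteq[n]$ that intersect, define
\[
B(W,V):=\big\{j\in[n]\setminus W:\ j\notin V\ \text{ or }\ j<\max(V\cap W)\big\}.
\]
Let $T_j^W:=\min\{Z_U:j\in U,\ U\cap W=\emptyset\}$ be the lifetime of $j$ when all shocks meeting $W$ are suppressed, and put
\[
F_{W,V}(t):=\PP\Big(\max_{j\in B(W,V)}T_j^W<t\Big),\qquad t>0 .
\]

\begin{lemma}\label{lem:density}
For an MO vector $T$, the variable $T^{[r]}$ has density
\[
p(t)=\sum_{W:\,|W|=r}\ \sum_{V:\,V\cap W\ne\emptyset}\lambda_V\,e^{-t\Lambda(W)}F_{W,V}(t),\qquad t>0 .
\]
\end{lemma}

\begin{proof}
Almost surely the finite $Z_U$ are distinct, and we work on this event.
Rank the components by decreasing lifetime, breaking ties by increasing index.
Let $W^*$ consist of the first $r$ components, and let $V^*$ be the unique set with $Z_{V^*}=T^{[r]}$.
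These two sets intersect.
We claim that $(W^*,V^*)=(W,V)$ if and only if $Z_V<\infty$ and
\begin{enumerate}
\item[(a)] $Z_U>Z_V$ for every $U\ne V$ that meets $W$, and
\item[(b)] $T_j^W<Z_V$ for every $j\in B(W,V)$.
\end{enumerate}

Suppose first that $(W^*,V^*)=(W,V)$.
All members of $W$ have lifetime at least $Z_V$, which gives (a), and those with lifetime exactly $Z_V$ form $V\cap W$.
A component $j\notin W$ has $T_j\le Z_V$.
By the tie-breaking rule, equality requires $j\in V$ and $j>\max(V\cap W)$.
So each $j\in B(W,V)$ is hit by a shock before time $Z_V$.
By (a) that shock avoids $W$, which gives (b).

Suppose next that $Z_V<\infty$ and that (a) and (b) hold.
Then $T_i>Z_V$ on $W\setminus V$, $T_i=Z_V$ on $V\cap W$, and $T_j<Z_V$ on $B(W,V)$.
Every other component lies in $V$, so its lifetime is at most $Z_V$, and its index exceeds $\max(V\cap W)$.
Hence $W^*=W$ and $V^*=V$, and the claim is proved.

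The variable $Z_V$, the other variables in (a), and the variables $T^W_j$ in (b) depend on three disjoint families of shocks.
Therefore
\[
\PP\big(T^{[r]}\in dt,\ W^*=W,\ V^*=V\big)=\lambda_Ve^{-\lambda_Vt}\cdot e^{-(\Lambda(W)-\lambda_V)t}\cdot F_{W,V}(t)\,dt ,
\]
and we sum over $W$ and $V$.
\end{proof}

The second lemma is classical.

\begin{lemma}[Birnbaum, Esary and Marshall~\cite{BEM}]\label{lem:BEM}
The lifetime of a coherent system with independent exponential components is IFRA.
\end{lemma}

The third is a threshold inequality for Poisson variables.
Let $\cV$ be a finite set and let $\eta=(\eta_V)_{V\in\cV}$ have independent Poisson coordinates with means $\mu_V>0$.
Write $e_V$ for the unit vectors and $\nabla_Vh(\eta):=h(\eta+e_V)-h(\eta)$.

\begin{lemma}\label{lem:threshold}
Let $f:\N^\cV\to\{0,1\}$ be nonincreasing and let $\varepsilon\in(0,1)$.
Assume that
\begin{equation}\label{eq:global}
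\PP\big(f(\eta)\ne f(\eta+e_{V_1}+\dots+e_{V_k})\big)\le k\varepsilon
\end{equation}
for all $k\ge1$ and $V_1,\dots,V_k\in\cV$.
Then
\[
\sum_{V\in\cV}\mu_V\,\EE|\nabla_Vf(\eta)|\ \ge\ \frac{\log(1/\varepsilon)}{13}\,\Var f(\eta).
\]
\end{lemma}

This is a Poisson counterpart of~\cite[Theorem~1.4]{KLLM}.
The appendix gives a complete proof along the lines of that paper.

\subsection{Proof of Theorem~\ref{thm:rep}}

\begin{proof}
Let $\cP$ be the set of functions on $(0,\infty)$ given by a convergent series $\sum_{k\ge0}c_k(1-e^{-t})^k$ with all $c_k\ge0$.
It is closed under sums and products.
It contains $e^{\theta t}$ for every $\theta\ge0$, because $(1-x)^{-\theta}$ has nonnegative Taylor coefficients at zero.

We argue by induction on $n$.
Fix $r\in[n]$, and consider a pair $(W,V)$ in Lemma~\ref{lem:density}, with $B=B(W,V)$.
We claim that $F_{W,V}\in\cP$.
If $B$ is empty, which is always so when $n=1$, then $F_{W,V}=1$.
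If some $j\in B$ has $T_j^W=\infty$ almost surely, then $F_{W,V}=0$.
Otherwise $(T_j^W)_{j\in B}$ is an MO vector, obtained by merging the shocks that avoid $W$ and have the same intersection with $B$.
Its dimension is less than $n$ and its marginal rates are at most one.
The induction hypothesis for the largest component gives $F_{W,V}(t)=\EE[(1-e^{-t})^{K'}]$ for some random integer $K'$.
This proves the claim.

By Lemma~\ref{lem:density},
\[
e^{rt}p(t)=\sum_{W,V}\lambda_V\,e^{(r-\Lambda(W))t}\,F_{W,V}(t).
\]
Since $\Lambda(W)\le r$ by~\eqref{eq:subadd}, the right-hand side belongs to $\cP$.
We can therefore write
\[
p(t)=\sum_{k\ge r}q_k\ r\binom kr e^{-rt}(1-e^{-t})^{k-r}\qquad\text{with all }q_k\ge0 .
\]
Integrating over $t$ and using~\eqref{eq:iid} gives $\sum_kq_k=1$.
We take $\PP(K=k)=q_k$.
\end{proof}

In particular, the density of $T^{[r]}$ is at most $r$.

\subsection{Proof of Theorem~\ref{thm:types}}

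\begin{proof}[Proof of the direct part]
For every $k\ge r$,
\[
\PP(\tau_n\le1)\ge\PP(K_n\le k)\,\PP(M_r(k)\le1).
\]
So $K_n\to\infty$ in probability, and~\eqref{eq:tv} follows from~\eqref{eq:iidlimit} by conditioning on $K_n$.

Now let $(\tau_n-b_n)/a_n\Rightarrow Y$.
The density bound gives $\PP(|\tau_n-b_n|\le La_n)\le2rLa_n$ for all $L>0$, so tightness forces $\liminf a_n>0$.
Since $\tau_n\ge0$, tightness also forces $b_n/a_n$ to be bounded below.
Pass to a subsequence along which $a_n\to a\in(0,\infty]$ and $b_n/a_n\to c\in(-\infty,\infty]$.

Suppose that $a<\infty$.
Then $\tau_n-b_n\Rightarrow aY$, so $b_n\to\infty$.
Put $X_n=\log K_n-b_n$.
By~\eqref{eq:tv} the sequence $X_n+G_r$ is tight, and hence so is $X_n$.
Along a further subsequence $X_n\Rightarrow X$.
The density of $G_r$ is bounded and continuous, so the density of $X_n+G_r$ converges pointwise to that of $X+G_r$.
By Scheff\'e's lemma and~\eqref{eq:tv}, $\tau_n-b_n$ converges to $X+G_r$ in total variation.
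This is case (I).

Suppose that $a=\infty$ and $c<\infty$.
Then $\tau_n/a_n\Rightarrow Y+c$.
We have $\tau_n=\max_{|W|=r}\min_{V\cap W\ne\emptyset}Z_V$, which is the lifetime of a coherent system whose components are the relevant shocks.
By Lemma~\ref{lem:BEM}, $\tau_n$ is IFRA, and hence so is $Y+c$.
This is case (II), and the remaining possibility is case (III).
\end{proof}

\begin{proof}[Proof of the converse]
For fixed $(a_n)$ and $(b_n)$, the set of attainable limit laws is weakly closed, by a diagonal argument.
So in each case it suffices to attain a family of laws that approximates the given one.
Once the limit is attained, $\tau_n\to\infty$ in probability is automatic; in case (II) this uses the absence of an atom at zero.

We use a system with layers $1,\dots,m$ of sizes $N_1,\dots,N_m$, and parameters $0=\beta_0\le\beta_1\le\dots\le\beta_m$ that tend to zero with $n$.
For each $j$, a collective shock of rate $\beta_j-\beta_{j-1}$ hits all of the layers $j,\dots,m$.
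Each component of layer $j$ also has a private shock of rate $1-\beta_j$.
For large $n$ this is an MO vector with unit marginal rates.
Let $\zeta_j$ be the first time that a collective shock hits layer $j$.
Then $\zeta_1\ge\dots\ge\zeta_m$ and $\PP(\zeta_j>t)=e^{-\beta_jt}$.
The number of working components at time $t$ is
\begin{equation}\label{eq:layers}
\sum_{j=1}^m\mathbf 1_{\{\zeta_j>t\}}\,S_j(t),
\end{equation}
where the $S_j(t)$ are binomial with parameters $(N_j,e^{-(1-\beta_j)t})$, independent of each other and of the $\zeta_j$.

\emph{Case} (I).
We may take $a_n=1$, and let $X$ have finitely many atoms $x_1<\dots<x_m$ and no other mass.
With $x_0=-\infty$, put
\[
\beta_j=-\frac{\log\PP(X\ge x_j)}{b_n},\qquad N_j=\big\lceil(e^{x_j}-e^{x_{j-1}})\,e^{(1-\beta_j)b_n}\big\rceil .
\]
At $t=b_n+y$ we have $\PP(\zeta_j>t)\to\PP(X\ge x_j)$, and $S_j(t)$ is asymptotically Poisson with mean $(e^{x_j}-e^{x_{j-1}})e^{-y}$.
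The events $\{\zeta_j>t\}$ are nested, so~\eqref{eq:layers} converges to a mixed Poisson variable with mean $e^{X-y}$.
The probability that this variable is less than $r$ equals $\PP(X+G_r\le y)$, as required.

For the other two cases, choose $y_1<\dots<y_m$ and put
\[
t_j=b_n+a_ny_j,\qquad N_j=\big\lceil e^{(1-\beta_j)t_j}\big\rceil .
\]
Let $t=b_n+a_ny$.
Since $a_n\to\infty$, the variable $S_j(t)$ tends in probability to $\infty$ if $y<y_j$ and to $0$ if $y>y_j$.
Hence
\begin{equation}\label{eq:steps}
\PP(\tau_n>t)=e^{-\beta_jt}+o(1)\ \text{ if }y_{j-1}<y<y_j,\qquad\PP(\tau_n>t)\to0\ \text{ if }y>y_m ,
\end{equation}
where $y_0$ is specified below.

\emph{Case} (III).
Let $Y$ have support $\{y_1,\dots,y_m\}$, put $y_0=-\infty$, and take $\beta_j=-\log\PP(Y\ge y_j)/b_n$.
Since $t/b_n\to1$, \eqref{eq:steps} gives $\PP(\tau_n>t)\to\PP(Y>y)$ for all $y$ outside the support.

\emph{Case} (II).
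We may take $b_n=c=0$.
Choose $0=y_0<y_1<\dots<y_m$ with $\PP(Y>y_m)>0$, and take $\beta_j=-\log\PP(Y>y_j)/(a_ny_j)$.
These are nondecreasing in $j$ because $Y$ is IFRA.
By~\eqref{eq:steps}, the limiting survival function equals $\PP(Y>y_j)^{y/y_j}$ on $(y_{j-1},y_j)$ and vanishes beyond $y_m$.
These laws converge to the law of $Y$ as the mesh tends to zero and $y_m$ increases to the right endpoint of the support of $Y$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shocks}}

We first prove an estimate in fixed dimension.

\begin{proposition}\label{prop:window}
Let $T$ be a transitive MO vector in $\R^n$ with unit marginal rates, and let $b$ be the median of $T^{[r]}$.
Let $\varepsilon\in(0,1)$, and put $\rho=\rho_n(\varepsilon/r)$ and $\kappa=\log(1/\varepsilon)/13$.
If $\rho b\le1/4$, then for all $x\ge1$,
\[
\PP(T^{[r]}>bx)\le3x^{-\kappa},\qquad\PP(T^{[r]}\le b/x)\le x^{-\kappa}+\rho b .
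\]
\end{proposition}

\begin{proof}
Realize each $Z_V$ as the first point of a Poisson process of rate $\lambda_V$.
Let $\cV$ be the family of shocks with $\lambda_V>0$ and $|V|\le\varepsilon n/r$.
For $V\in\cV$ let $\eta_V$ count the arrivals up to time $t$, so that $\mu_V=t\lambda_V$.
Let $A(\eta)$ be the set of components that lie in no $V\in\cV$ with $\eta_V>0$, and let $f(\eta)$ be the indicator of $|A(\eta)|\ge r$.
Put $F(t)=\PP(f(\eta)=0)$.
The shocks outside $\cV$ have total rate $\rho$, so
\begin{equation}\label{eq:light}
F(t)\le\PP(T^{[r]}\le t)\le F(t)+\rho t .
\end{equation}
In particular $1/4\le F(b)\le1/2$.
The laws of $\eta$ at different positive times are equivalent, so $0<F(t)<1$ for all $t>0$.

We check~\eqref{eq:global}.
When $f(\eta)=1$, choose an $r$-subset $J$ of $A(\eta)$ uniformly at random, and otherwise put $J=\emptyset$.
By transitivity $\PP(i\in J)$ does not depend on $i$, so it is at most $r/n$.
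If adding the shocks $V_1,\dots,V_k$ changes $f$, then their union meets $J$.
This has probability at most $(r/n)\sum_j|V_j|\le k\varepsilon$.

Differentiating the Poisson weights gives $tF'(t)=\sum_V\mu_V\EE|\nabla_Vf|$.
By Lemma~\ref{lem:threshold}, $tF'\ge\kappa F(1-F)$.
So the odds $O=F/(1-F)$ are such that $t^{-\kappa}O(t)$ is nondecreasing.
Since $1/3\le O(b)\le1$, we get
\[
1-F(bx)\le1/O(bx)\le3x^{-\kappa},\qquad F(b/x)\le O(b/x)\le x^{-\kappa}.
\]
We conclude by~\eqref{eq:light}.
\end{proof}

Below we use that $b_n\le\log(2n)$, which holds because $\PP(\tau_n>t)\le ne^{-t}$.

\begin{proof}[Proof of Theorem~\ref{thm:shocks}, part 1]
Assume Hypothesis (R), and fix $\varepsilon\in(0,1)$ and $x>1$.
Then $b_n\rho_n(\varepsilon/r)\to0$, and Proposition~\ref{prop:window} gives
\[
\limsup_n\PP\big(\tau_n/b_n\notin(1/x,x]\big)\le4x^{-\kappa}.
\]
Letting $\varepsilon\to0$ proves concentration.

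Now assume that Hypothesis (R) fails.
There are $s\in(0,1/2]$ and $c\in(0,1]$ such that $\rho:=\rho_n(s)\ge c/\log n$ along a subsequence.
We build new vectors, keeping the total rate of the shocks of each size $k$.
If $k>sn$, the shock is an arc of length $k$ in the cycle $\mathbb Z/n\mathbb Z$, with a uniform starting point.
If $k\le sn$, it is a uniform $k$-subset.
The new vectors are cyclically invariant, and have unit marginal rates and the same functions $\rho_n$.
Along the subsequence put $t=c/(40\rho)$, so that $t\le(\log n)/40$.

We first show that $\PP(\tau'_n>t)\ge0.8$ for large $n$.
With probability at least $1-1/40$ no arc arrives by time $t$.
Let $u_1,u_2,\dots\le1/2$ be the relative sizes of the other shocks up to time $t$.
Their sum has mean at most $t$, so it is at most $(\log n)/4$ with probability at least $0.9$.
Given such sizes, a component avoids these shocks with probability
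\[
\prod_j(1-u_j)\ge e^{-2\sum_ju_j}\ge n^{-1/2}.
\]
For two distinct components the two events are nonpositively correlated, as the subsets are independent and uniform with given sizes.
So the number of components that avoid these shocks has conditional mean at least $\sqrt n$, and conditional variance at most its mean.
By Chebyshev's inequality it is at least $r$ with probability tending to one, which gives the bound.

We next show that $\PP(\tau'_n\le t/2)$ stays away from zero.
Cut the cycle into $m=\lceil4/s\rceil$ intervals with lengths between $n/(2m)$ and $sn/2$, which is possible for large $n$.
An arc that starts in one interval covers the next one.
So all components have failed once an arc has started in every interval.
This happens by time $t/2$ with probability at least $(1-e^{-c/(160m)})^m$.

These two bounds rule out $\tau'_n/b'_n\to1$ in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shocks}, part 2]
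Apply Proposition~\ref{prop:window} with $\varepsilon=rn^{-\delta/3}$, for large $n$.
Then $\rho\le\chi_nn^{2\delta/3}\le n^{-\delta/3}$, so $\rho b_n\to0$.
Also $\kappa/\log(2n)\to\delta/39$.
For $y>0$ we obtain
\begin{align*}
\PP(\tau_n>b_n+y)&\le3\big(1+y/\log(2n)\big)^{-\kappa},\\
\PP(\tau_n<b_n-y)&\le\exp\big(-\kappa y/\log(2n)\big)+\rho b_n ,
\end{align*}
where the second bound is trivial if $y\ge b_n$.
This proves~\eqref{eq:tight}.

If $b_n$ were bounded along a subsequence, part 1 would give $\tau_n-b_n\to0$ in probability along it.
This is impossible because the density of $\tau_n$ is at most $r$.
So $b_n\to\infty$, and by~\eqref{eq:tight} $\tau_n\to\infty$ in probability.
The limit points of the tight sequence $\tau_n-b_n$ are nonconstant, again by the density bound.
Case (I) of Theorem~\ref{thm:types} completes the proof.
\end{proof}

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:systems}]
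For part 1, the variables $\lambda\min_{i\in P}T_i$, indexed by the minimal path sets, form an MO vector with marginal rates $\Lambda(P)/\lambda\le1$.
Its largest component is $\lambda\tau$, and Theorem~\ref{thm:rep} applies.

For part 2, we have $\tau=\min_{\mathcal S}\max_{V\in\mathcal S}Z_V$.
Here $\mathcal S$ runs over the families of at most $w$ shocks of positive rate whose union contains a cut set.
Replace each such $Z_V$ by $m$ times the minimum of $\lceil m\lambda_V\rceil$ uniform variables on $(0,1)$, all independent, and call the result $\tau^{(m)}$.
Then $\tau^{(m)}\Rightarrow\tau$ as $m\to\infty$.

The variable $\tau^{(m)}/m$ is a minimum of maxima of at most $w$ of the uniform variables.
If $U$ is uniform, then $-w\log U$ is exponential with rate $1/w$.
Hence $w\log m-w\log\tau^{(m)}$ is the largest component of an MO vector with marginal rates at most one.
It tends to infinity in probability, and after subtracting $w\log m$ it converges to the nonconstant variable $-w\log\tau$.
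By Theorem~\ref{thm:types}, $-w\log\tau\eqd X+G_1$.
Since $e^{-G_1}$ is standard exponential, the claim holds with $\Theta=e^X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gumbel}]
For part 1, recall that $M_1(k)$ has mean $H_k=\sum_{j\le k}1/j$ and variance $v_k=\sum_{j\le k}1/j^2$.
With $\mu=\EE T_{n:n}\ge H_m$, Theorem~\ref{thm:rep} gives
\[
\Var(T_{n:n})=\EE\big[v_K+(H_K-\mu)^2\big].
\]
If $k\ge m$, then $v_k\ge v_m$.
If $k<m$, then $(H_k-\mu)^2\ge(H_m-H_k)^2\ge v_m-v_k$.
So the expression in brackets is always at least $v_m$.

For part 2, put $\Theta_n=K_ne^{-b_n}$.
Then $\PP(\tau_n\le b_n+y)=\EE e^{-u_n\Theta_n}$, where $u_n=-e^{b_n}\log(1-e^{-b_n-y})\to e^{-y}$.
Any weak limit point $\Theta$ of $\Theta_n$ in $[0,\infty]$ therefore satisfies $\EE e^{-u\Theta}=e^{-u}$ for two values $0<u'<u''$.
This is equality in Jensen's inequality for the variable $e^{-u'\Theta}$ and the strictly convex function $x^{u''/u'}$.
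So $\Theta=1$ almost surely, and $\log K_n-b_n\to0$ in probability.
In particular $\tau_n\to\infty$ in probability, and the claim follows from~\eqref{eq:tv} and Scheff\'e's lemma.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:threshold}}

All functions of $\eta$ below have polynomial growth, and $\|\cdot\|$ is the $L^2$ norm.
For a tuple $R=(V_1,\dots,V_k)\in\cV^k$, write $\nabla_R=\nabla_{V_1}\cdots\nabla_{V_k}$ and $\mu_R=\mu_{V_1}\cdots\mu_{V_k}$.

The products $Q_a$, $a\in\N^\cV$, of monic Charlier polynomials form an orthogonal basis of $L^2$.
They satisfy $\|Q_a\|^2=\prod_Va_V!\,\mu_V^{a_V}$ and the summation by parts formula $\mu_V\EE[Q_a\nabla_Vh]=\EE[Q_{a+e_V}h]$.
Thus the coefficient of $Q_a$ in $\nabla_Vh$ is $a_V+1$ times the coefficient of $Q_{a+e_V}$ in $h$.
Let $h_d$ be the projection of $h$ onto the $Q_a$ of total degree $d$.
It follows that $\nabla_V(h_{d+1})=(\nabla_Vh)_d$ and $\sum_V\mu_V\|\nabla_Vh_d\|^2=d\|h_d\|^2$.
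By iteration,
\begin{equation}\label{eq:chaos}
\frac1{k!}\sum_{R\in\cV^k}\mu_R\|\nabla_Rh_d\|^2=\binom dk\|h_d\|^2 .
\end{equation}
Taking $k=d$ and summing over $d$ gives
\begin{equation}\label{eq:fock}
\|h\|^2=\sum_{k\ge0}\frac1{k!}\sum_{R\in\cV^k}\mu_R\,(\EE\nabla_Rh)^2 .
\end{equation}
The next bound plays the role of~\cite[Lemma~3.6]{KLLM}.

\begin{lemma}\label{lem:fourth}
Let $h=h_d$, and assume that $\|\nabla_Rh\|^2\le\gamma$ for all tuples $R$ of length $0,\dots,d$.
Then $\EE h^4\le19^d\gamma\|h\|^2$.
\end{lemma}

\begin{proof}
We iterate the product rule $\nabla_V(gh)=g\nabla_Vh+h\nabla_Vg+\nabla_Vg\,\nabla_Vh$.
For $R\in\cV^k$ this gives
\[
\nabla_R(h^2)=\sum_{S\cup S'=[k]}\nabla_{R|S}h\cdot\nabla_{R|S'}h ,
\]
where $R|S$ is the subtuple indexed by $S$.
There are $3^k$ terms, so the Cauchy-Schwarz inequality yields
\[
\big(\EE\nabla_R(h^2)\big)^2\le3^k\sum_{S\cup S'=[k]}\|\nabla_{R|S}h\|^2\,\|\nabla_{R|S'}h\|^2 .
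\]
Insert this in~\eqref{eq:fock} for $h^2$.
There are $k!/(j!\,l!\,l'!)$ pairs $(S,S')$ with $|S\cap S'|=j$, $|S\setminus S'|=l$ and $|S'\setminus S|=l'$.
Sum first over the entries indexed by $S\setminus S'$ and by $S'\setminus S$, using~\eqref{eq:chaos} in degree $d-j$.
This gives
\begin{align*}
\EE h^4&\le\sum_{j=0}^d\sum_{l,l'\ge0}3^{j+l+l'}\binom{d-j}l\binom{d-j}{l'}\frac1{j!}\sum_{R\in\cV^j}\mu_R\|\nabla_Rh\|^4\\
&\le\gamma\sum_{j=0}^d3^j\,16^{d-j}\binom dj\|h\|^2=19^d\gamma\|h\|^2 .\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:threshold}]
Put $I=\sum_V\mu_V\EE|\nabla_Vf|$.
Since $\nabla_Vf$ takes values in $\{-1,0\}$, \eqref{eq:chaos} with $k=1$ gives
\begin{equation}\label{eq:total}
\sum_{d\ge1}d\,\|f_d\|^2=I .
\end{equation}

Fix $V\in\cV$ and $d\ge0$, and let $g=-\nabla_Vf$, an indicator function.
For a tuple $R$ of length $j\le d$ we have $|\nabla_Rg|\le2^j$.
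By monotonicity, $\nabla_Rg(\eta)$ vanishes unless adding $V$ and all the entries of $R$ to $\eta$ changes $f$.
So~\eqref{eq:global} gives
\[
\|\nabla_Rg_d\|^2\le\|\nabla_Rg\|^2\le4^j(j+1)\varepsilon\le8^d\varepsilon .
\]
By H\"older's inequality and Lemma~\ref{lem:fourth},
\[
\|g_d\|^8=\big(\EE[g\,g_d]\big)^4\le(\EE g)^3\,\EE g_d^4\le(\EE g)^3\,152^d\,\varepsilon\,\|g_d\|^2 .
\]
Hence $\|g_d\|^2\le6^d\varepsilon^{1/3}\,\EE g$.
Multiplying by $\mu_V$ and summing over $V$, we obtain
\[
(d+1)\|f_{d+1}\|^2\le6^d\varepsilon^{1/3}I .
\]

For an integer $m\ge0$, use this bound for the degrees $1,\dots,m$ and~\eqref{eq:total} for the higher ones:
\[
\Var f=\sum_{d\ge1}\|f_d\|^2\le\Big(\frac{6^m\varepsilon^{1/3}}5+\frac1{m+1}\Big)I .
\]
Let $L=\log(1/\varepsilon)$ and $m=\lfloor L/12\rfloor$.
Since $6<e^2$, the first term in the bracket is at most $e^{-L/6}/5\le1/L$.
The second is at most $12/L$.
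Therefore $\Var f\le13I/L$.
\end{proof}

\end{document}
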